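\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dq}{\,d_{q,\omega}t}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[The relaxation gap for Hahn double-well problems]{The sharp order of the relaxation gap for higher-order Hahn double-well problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 39A13; Secondary 49J45, 41A17}

\keywords{Hahn's calculus, relaxation, double-well Lagrangians, Markov--Bernstein inequalities}

\begin{abstract}
On an interval containing the fixed point of Hahn's operator, we prove that the worst-case gap between the problem with Lagrangian $(|D_{q,\omega}^{r}y|-1)^2$ and its convexification has order
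$r^2(1-q)^2\log\bigl(1+r^2/(1+r^2(1-q))^2\bigr)$, uniformly in $q\in(0,1)$ and $r\ge2$. Both bounds extend to a class of semiconcave Lagrangians that depend only on the highest derivative.
\end{abstract}

\maketitle

\section{Introduction}

Materials with two preferred states are commonly modelled by energies with two wells \cite{Muller}. In the classical one-dimensional calculus of variations, the lack of convexity does not affect the optimal value. A derivative may switch between the wells at any point and as often as needed, so the Lagrangian can be replaced by its convex envelope \cite{ET}. In a quantum calculus the switching is confined to a lattice, and the two optimal values may differ. Their difference is the \emph{relaxation gap}.

We study this gap for the operator
\[
D_{q,\omega}[f](t)=\frac{f(qt+\omega)-f(t)}{(q-1)t+\omega},
\qquad 0<q<1,\quad \omega>0,
\]
which goes back to Hahn \cite{Hahn}. The corresponding integral was developed in \cite{Aldwoah,AHA}. Malinowska and Torres \cite{MT} treated variational problems of first order, and Brito da Cruz, Martins and Torres \cite{BMT} obtained the Euler--Lagrange equation for every order $r$. The paper \cite{BMT} ends with an example, for $r=1$ and $q=1/2$, whose Lagrangian contains the double-well factor $((D_{q,\omega}y)^2-1)^2$. There a candidate is shown to be optimal by checking that its energy vanishes. We ask how close to zero a double-well energy can be brought at higher orders.

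For instance, a bistable version of the beam in \cite{BMT}, with preferred curvatures $\pm1$, leads to
\begin{equation}\label{eq:beam}
\int_a^b\bigl((D_{q,\omega}^2[y](t))^2-1\bigr)^2\dq\longrightarrow\min .
\end{equation}
Suppose that the end conditions can be met with curvature in $[-1,1]$. The classical analogue of \eqref{eq:beam} then has infimum zero, and so does the first-order Hahn analogue when $q\ge1/2$. We construct boundary data for which this fails, for every $r\ge2$ and every $q$, and we show that these data are the worst possible up to absolute constants.

Throughout, $[a,b]$ contains $\omega_0=\omega/(1-q)$, and energies are measured per unit length. For the Lagrangian $(|D^r_{q,\omega}y|-1)^2$ with $r\ge2$, the supremum of the gap over all boundary data lies between two absolute positive multiples of
\begin{equation}\label{eq:Theta}
\Theta(q,r):=r^2(1-q)^2\log\left(1+\frac{r^2}{(1+r^2(1-q))^2}\right).
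\end{equation}
This formula covers three regimes:
\[
\Theta(q,r)\asymp
\begin{cases}
r^2(1-q)^2\log r & \text{if } 1-q\le r^{-2},\\
r^2(1-q)^2\log\frac{2}{r(1-q)} & \text{if } r^{-2}\le 1-q\le r^{-1},\\
1 & \text{if } r^{-1}\le 1-q.
\end{cases}
\]
Theorem~\ref{thm:gap} gives the same law, with constants depending on $W$, for Lagrangians $W(D^r_{q,\omega}y)$ that are superlinear and semiconcave, have nonconvex pieces of bounded length, and have a nondegenerate double tangent. For the quartic well in \eqref{eq:beam}, the law holds among data that can be met with $|D^r_{q,\omega}y|\le1$. These statements rest on upper and lower estimates for the distance from $D^r_{q,\omega}y$ to the wells (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

The closest earlier bounds that we know come from the Shapley--Folkman theorem. The duality gap estimate of Aubin and Ekeland \cite{AE}, as refined by Udell and Boyd \cite{UB}, gives $O(r(1-q))$ here. Starr's metric version \cite{Starr} leads to $O(r^3(1-q)^2)$, and related second-order estimates appear in \cite{BLOPW}. So a quadratic upper rate for fixed $r$ follows from known methods (see Remark~\ref{rem:SF}). Our contributions are the lower bound and the sharp joint dependence on $q$ and $r$.

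There is also a link with self-affine sets. When $\omega_0$ is an end-point, the data that can be met with $D^r_{q,\omega}y=\pm1$ lie, in suitable moment coordinates, in the attractor of the maps $x\mapsto Mx\pm u$, where $M=\operatorname{diag}(q,\ldots,q^r)$. Hare and Sidorov \cite{HS} proved that this attractor has interior points if $\det M\ge2^{-1/r}$, and it is a null set if $\det M<1/2$. Those results do not estimate the energy of the remaining data.

Our upper bound uses the rounding rule known as sigma--delta quantization \cite{DD} or sum-up rounding \cite{SBD}. Its error is estimated by a total variation, as in \cite{BPY,GL}. The main work is then a weighted $L^1$ Markov--Bernstein inequality on the Hahn lattice. We prove it directly on the lattice, because polynomials of high degree can be far larger between grid points than on them (cf.\ \cite{CR}). The localization by polynomial kernels that we use is standard in approximation theory; see, e.g., \cite{MaT}.

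Section~\ref{sec:prelim} recalls Hahn's calculus and turns the boundary conditions into moment conditions. The results are in Section~\ref{sec:main}: \S\ref{sub:MB} contains the polynomial inequality (Lemma~\ref{lem:L1}), \S\ref{sub:gap} contains the three theorems, and \S\ref{sub:ex} treats power-law wells and gives two examples that mark the limits of the upper bound.

\section{Preliminaries}\label{sec:prelim}

Fix $q\in(0,1)$, $\omega>0$, $r\in\mathbb N$, and $a<b$ with $a\le\omega_0\le b$. Write
\[
\sigma(t)=qt+\omega,\qquad h=1-q,\qquad t_k=q^k,\qquad \mu_k=ht_k=t_k-t_{k+1}.
\]
Then $\sum_{k\ge0}\mu_k=1$ and $\sigma^k(\xi)=\omega_0+t_k(\xi-\omega_0)$. For an end-point $\xi\ne\omega_0$ we call $(\sigma^k(\xi))_{k\ge0}$ an \emph{orbit}. There is either one orbit or two disjoint ones.

We abbreviate $D_{q,\omega}$ to $D$, with $Df(\omega_0):=f'(\omega_0)$, and we put $f^\sigma=f\circ\sigma$ and $[n]_q=(1-q^n)/h$. Since $D(t-\omega_0)^n=[n]_q(t-\omega_0)^{n-1}$, the operator $D$ lowers the degree of a nonconstant polynomial by exactly one. The space of real polynomials of degree less than $r$ is denoted by $\mathcal P_r$.

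The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive \emph{absolute} constants.

\begin{definition}
The $q,\omega$-integral is given by
\[
\int_{\omega_0}^{\xi}f\dq=(\xi-\omega_0)\sum_{k\ge0}\mu_kf(\sigma^k(\xi))
\]
and $\int_a^b=\int_{\omega_0}^b-\int_{\omega_0}^a$. The space $\mathcal Y^r$ consists of the functions $y:[a,b]\to\mathbb R$ such that $y,Dy,\ldots,D^ry$ are bounded and continuous at $\omega_0$. The \emph{boundary data} of $y$ are the numbers $D^iy(a)$ and $D^iy(b)$, $0\le i<r$.
\end{definition}

With our assumption on $a$ and $b$, the integral is a positive functional of mass $b-a$:
\begin{equation}\label{eq:int}
\int_a^bf\dq=(b-\omega_0)\sum_{k\ge0}\mu_kf(\sigma^k(b))
+(\omega_0-a)\sum_{k\ge0}\mu_kf(\sigma^k(a)).
\end{equation}

\begin{theorem}[\cite{Aldwoah,AHA}]\label{thm:calc}
If $f$ is continuous at $\omega_0$, then so is $F(\xi)=\int_{\omega_0}^\xi f\dq$, and $DF=f$. If $f$ and $g$ are differentiable at $\omega_0$, then $D[fg]=g\,Df+f^\sigma Dg$ and $\int_a^bDf\dq=f(b)-f(a)$.
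\end{theorem}

\begin{lemma}\label{lem:moments}
Let $\bar y\in\mathcal Y^r$, and let $v:[a,b]\to\mathbb R$ be bounded and continuous at $\omega_0$. There exists $y\in\mathcal Y^r$ with $D^ry=v$ and with the boundary data of $\bar y$ if and only if
\[
\int_a^b(v-D^r\bar y)P\dq=0\qquad\text{for all }P\in\mathcal P_r.
\]
Moreover, every choice of boundary data is attained in $\mathcal Y^r$.
\end{lemma}

\begin{proof}
Let $z\in\mathcal Y^r$ have zero data at $a$. For $P\in\mathcal P_r$ put $P^{[0]}=P$ and $P^{[j+1]}=D[P^{[j]}\circ\sigma^{-1}]$. Integrating by parts $r$ times with Theorem~\ref{thm:calc} gives
\[
\int_a^bP\,D^rz\dq=\sum_{j=0}^{r-1}(-1)^jP^{[j]}(\sigma^{-1}(b))\,D^{r-1-j}z(b).
\]
If $\deg P=i$, then $P^{[i]}$ is a nonzero constant and $P^{[j]}=0$ for $j>i$. So the first $r$ moments of $D^rz$ and the data of $z$ at $b$ are related by an invertible triangular matrix.

Taking $z=y-\bar y$ proves necessity. For sufficiency, integrate $v-D^r\bar y$ repeatedly and add a member of $\mathcal P_r$, to obtain $z$ with $D^rz=v-D^r\bar y$ and zero data at $a$. Then set $y=\bar y+z$. For the last claim, match the data at $a$ by a member of $\mathcal P_r$. Then add a function $z$ as above for which $D^rz\in\mathcal P_r$ has the required moments. This is possible because the Gram matrix of \eqref{eq:int} on $\mathcal P_r$ is positive definite.
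\end{proof}

We also need a familiar consequence of the decay of Fej\'er's kernel.

\begin{lemma}\label{lem:fejer}
For $n\in\mathbb N$ and $\phi\in[0,\pi]$ there is a polynomial $R$ of degree less than $n$ such that $R(\cos\phi)=1$ and
\[
0\le R(\cos\theta)\le\min\bigl\{2,\;35(1+n|\theta-\phi|)^{-2}\bigr\},\qquad\theta\in[0,\pi].
\]
\end{lemma}

\begin{proof}
The even trigonometric polynomial $J(u)=\sin^2(nu/2)/(n\sin(u/2))^2$ has degree $n-1$, and $J(u)\le\min\{1,\pi^2/(nu)^2\}$ for $|u|\le\pi$. Put
\[
R(\cos\theta)=\frac{J(\theta-\phi)+J(\theta+\phi)}{1+J(2\phi)}.
\]
The bound follows from $\dist(\theta+\phi,2\pi\mathbb Z)\ge|\theta-\phi|$ and $2(1+\pi)^2<35$.
\end{proof}

\section{Main Results}\label{sec:main}

We consider the following case of the higher-order problem of \cite{BMT}:
\begin{equation}\label{P}\tag{P}
\begin{gathered}
\mathcal L_W[y]=\int_a^bW(D^ry(t))\dq\longrightarrow\min,\qquad y\in\mathcal Y^r,\\
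D^iy(a)=\alpha_i,\quad D^iy(b)=\beta_i,\qquad i=0,\ldots,r-1.
\end{gathered}
\end{equation}
A function $y\in\mathcal Y^r$ with these boundary data is \emph{admissible}.

\begin{definition}
Let $W$ be bounded below, with convex envelope $W^{**}$. The \emph{relaxation gap} of \eqref{P} is
\[
\mathcal G=\frac{\inf\mathcal L_W-\inf\mathcal L_{W^{**}}}{b-a},
\]
where both infima are taken over the admissible functions.
\end{definition}

\begin{definition}
Boundary data are \emph{mixable} if they belong to some $\bar y\in\mathcal Y^r$ with $|D^r\bar y|\le1$.
\end{definition}

The following hypotheses on $W$ will be used:
\begin{enumerate}
\item[(H1)] $W:\mathbb R\to\mathbb R$ is continuous, and $W(v)/|v|\to\infty$ as $|v|\to\infty$;
\item[(H2)] for some $\lambda>0$, every component of $\{W>W^{**}\}$ has length at most $\lambda$;
\item[(H3)] for some $\kappa>0$, the function $W(v)-\kappa v^2$ is concave;
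\item[(H4)] there are $u_-<u_+$, $\kappa_0>0$ and an affine function $\chi$ such that
$W(v)\ge\chi(v)+\kappa_0\dist(v,\{u_-,u_+\})^2$ for all $v$, with equality at $u_\pm$.
\end{enumerate}
All four hold for $W(v)=(|v|-1)^2$, with $\lambda=2$, $\kappa=\kappa_0=1$ and $u_\pm=\pm1$.

Our estimates are expressed through the profile $\delta$ on $[0,1]$ defined by
\[
\varepsilon=rh,\qquad\eta=\frac1r+\varepsilon,\qquad
w(t)=\sqrt{1-t+\eta^2},\qquad\delta(t)=\frac{\varepsilon}{w(t)}.
\]
It is increasing, $0<\delta\le1$, and by \eqref{eq:Theta}
\begin{equation}\label{eq:deltaTheta}
\int_0^1\delta(t)^2\,dt=\varepsilon^2\log(1+\eta^{-2})=\Theta(q,r).
\end{equation}
For a function $F$ on $[0,1]$ we write $F_k=F(t_k)$ and $\|F\|_p=(\sum_k\mu_k|F_k|^p)^{1/p}$. Since $w_{k+1}^2=w_k^2+\mu_k$ and $\eta^2\ge4h$, we have
\begin{equation}\label{eq:slow}
w_{k+1}\le2w_k,\qquad\text{and hence}\qquad\delta_k\le2\delta(t)\quad\text{for }t\in[t_{k+1},t_k].
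\end{equation}

\subsection{A Markov--Bernstein inequality on the Hahn lattice}\label{sub:MB}

Let $D_qF(t)=(F(t)-F(qt))/(ht)$, so that $F_k-F_{k+1}=\mu_k(D_qF)_k$. The length scale on which a polynomial of degree about $r$ varies along the lattice is
\[
\ell(t)=\frac{\sqrt{t(1-t)}}{r}+\frac1{r^2}+ht.
\]
In this subsection we use the angle $\theta(t)=\arccos(2t-1)$, and we put
\[
d_{jk}=1+r|\theta_j-\theta_k|,\qquad U_j=\{k\ge0:d_{jk}\le2\}.
\]
Each $U_j$ is a set of consecutive integers. Note that $\varepsilon\le1/2$ implies $q\ge q^r\ge1/2$ and $w\le2$.

\begin{lemma}\label{lem:geom}
Let $\varepsilon\le1/2$. For all $j,k\ge0$:
\begin{enumerate}
\item $\ell_j\le d_{jk}\ell_k$ and $w_j\le d_{jk}w_k$;
\item $\sum_{i\in U_j}\mu_i\asymp\ell_j$;
\item $\sum_{i\ge0}\mu_i\ell_i^{-1}d_{ij}^{-2}\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) As functions of $\theta$,
\[
\ell=\frac{\sin\theta}{2r}+\frac1{r^2}+\frac h2(1+\cos\theta),\qquad
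w=\sqrt{\sin^2(\theta/2)+\eta^2}.
\]
The first is $(1/r)$-Lipschitz and at least $r^{-2}$. The second is $1$-Lipschitz and at least $1/r$. Both inequalities follow.

(2) Denote the sum by $m$, and let $V=\{t\in[0,1]:|\theta(t)-\theta_j|\le1/r\}$. Integrating $\frac12\sin\theta$ shows that this interval has length
\[
|V|\asymp r^{-1}\sin\theta_j+r^{-2}\asymp\ell_j-\mu_j.
\]
With at most one exception, the intervals $[t_{i+1},t_i]$, $i\in U_j$, lie in $V$. Each has length $\mu_i\le\ell_i\le2\ell_j$, so $m\lesssim\ell_j$. Conversely, the intervals $[qt_i,t_i/q]$, $i\in U_j$, cover $V\setminus\{0\}$ and have lengths at most $3\mu_i$. Hence $m\ge|V|/3$. Since also $m\ge\mu_j$, we get $m\gtrsim\ell_j$.

(3) Group the indices according to the arcs $n\le r(\theta_i-\theta_j)<n+1$, $n\in\mathbb Z$. If an arc contains $\theta_l$, then all its indices belong to $U_l$. By (1) and (2), the sum of $\mu_i/\ell_i$ over that arc is $\lesssim1$. On the $n$th arc $d_{ij}\ge\max\{1,|n|\}$, and we sum over $n$.
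\end{proof}

\begin{lemma}\label{lem:L2}
Let $\varepsilon\le1/2$, and let $F$ be a polynomial of degree at most $4r$. Then
\begin{align}
\|\ell\,D_qF\|_2&\lesssim\|F\|_2,\label{eq:B2}\\
|F_j|&\lesssim\ell_j^{-1/2}\|F\|_2\qquad(j\ge0).\label{eq:N0}
\end{align}
If $\deg F\le3r$, then also
\begin{equation}\label{eq:N1}
|(D_qF)_j|\lesssim\ell_j^{-3/2}\|F\|_2\qquad(j\ge0).
\end{equation}
\end{lemma}

\begin{proof}
We use the difference operator of the little $q$-Legendre polynomials (cf.\ \cite[\S14.12]{KLS}),
\[
AF(t)=\frac{(1-qt)(F(t)-F(qt))-(1-t)(F(t/q)-F(t))}{h^2t}.
\]
It maps $t^n$ to $q^{-n}[n]_q[n+1]_q\,t^n$ plus a polynomial of lower degree. Put $G_k=t_k(1-t_{k+1})(D_qF)_k$ and $G_{-1}=0$. Then $\mu_k(AF)_k=G_k-G_{k-1}$ and $G_k\to0$. For every polynomial $H$, summation by parts gives
\[
\sum_k\mu_k(AF)_kH_k=\sum_k\mu_kt_k(1-t_{k+1})(D_qF)_k(D_qH)_k.
\]
So $A$ is symmetric on the polynomials of degree at most $4r$, with eigenvalues in $[0,16\cdot4r(4r+1)]$. Therefore
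\begin{equation}\label{eq:spec}
\|AF\|_2\lesssim r^2\|F\|_2,\qquad
\|\sqrt{t(1-t)}\,D_qF\|_2\lesssim r\|F\|_2.
\end{equation}

Let $f$ be the step function equal to $(AF)_k$ on $(t_{k+1},t_k]$, and zero outside $(0,1]$. Then
\[
G_k=\int_{t_{k+1}}^1f\,dt=-\int_0^{t_{k+1}}f\,dt,\qquad
(D_qF)_k=\frac{qG_k}{1-t_{k+1}}+\frac{G_k}{t_k}.
\]
Thus $|(D_qF)_k|$ is at most the sum of the means of $|f|$ over $[t_{k+1},1]$ and over $[0,t_k]$. At every point of $(t_{k+1},t_k)$, each of these means is bounded by the uncentered Hardy--Littlewood maximal function of $f$. The maximal operator is bounded on $L^2(\mathbb R)$, so
\[
\|D_qF\|_2\lesssim\|AF\|_2\lesssim r^2\|F\|_2.
\]
Also $\|ht\,D_qF\|_2\le(1+q^{-1/2})\|F\|_2\le3\|F\|_2$. These two bounds and \eqref{eq:spec} give \eqref{eq:B2}.

For $i\in U_j$ we have $|F_j|\le|F_i|+\sum_{k\in U_j}\mu_k|(D_qF)_k|$. Average over $i$ with weights proportional to $\mu_i$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:geom} give
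\[
|F_j|\lesssim\ell_j^{-1/2}\bigl(\|F\|_2+\|\ell\,D_qF\|_2\bigr),
\]
which proves \eqref{eq:N0}.

Finally, Lemma~\ref{lem:fejer}, in the variable $2t-1$, provides $R\in\mathcal P_r$ with
\begin{equation}\label{eq:R}
R_j=1,\qquad0\le R_k\le35\,d_{jk}^{-2}\quad(k\ge0).
\end{equation}
In particular $R_k\le35\ell_k/\ell_j$. If $\deg F\le3r$, we may apply \eqref{eq:N0} to the polynomial $R\,D_qF$:
\[
|(D_qF)_j|\lesssim\ell_j^{-1/2}\|R\,D_qF\|_2\lesssim\ell_j^{-3/2}\|\ell\,D_qF\|_2.
\]
Now \eqref{eq:N1} follows from \eqref{eq:B2}.
\end{proof}

\begin{lemma}[Weighted $L^1$ Markov--Bernstein inequality]\label{lem:L1}
For all $q\in(0,1)$, $r\ge1$ and $P\in\mathcal P_r$,
\[
\sum_{k\ge0}|\mu_kP_k-\mu_{k+1}P_{k+1}|\lesssim\|\delta P\|_1.
\]
\end{lemma}

\begin{proof}
If $\varepsilon>1/2$, then $w^2\le1+(1+\varepsilon)^2\le13\varepsilon^2$, so $\delta\ge1/4$. The claim follows because the left side is at most $2\|P\|_1$.

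Let $\varepsilon\le1/2$. Fix $j$ and take $R$ as in \eqref{eq:R}. By the product rule,
\[
(D_qP)_j=(D_q[PR^2])_j-P_{j+1}(D_q[R^2])_j.
\]
Lemma~\ref{lem:geom} gives $\|R^2\|_2^2\lesssim\ell_j\sum_k\mu_k\ell_k^{-1}d_{jk}^{-7}\lesssim\ell_j$. For $F=PR^2$, estimate one factor in $\|F\|_2^2=\sum_k\mu_k|F_k|\,|F_k|$ by \eqref{eq:N0}. This gives $\|F\|_2\lesssim\sum_k\mu_k|F_k|\ell_k^{-1/2}$. Applying \eqref{eq:N1} to $PR^2$ and to $R^2$, we obtain
\[
|(D_qP)_j|\lesssim\ell_j^{-3/2}\sum_k\mu_k|P_k|\,\ell_k^{-1/2}d_{jk}^{-4}+\ell_j^{-1}|P_{j+1}|.
\]
Multiply by $\mu_j\ell_j/w_j$ and sum over $j$. For the first term, Lemma~\ref{lem:geom} shows that for each $k$
\[
\sum_j\frac{\mu_j}{w_j\sqrt{\ell_j\ell_k}}\,d_{jk}^{-4}
\le\frac1{w_k}\sum_j\frac{\mu_j}{\ell_j}\,d_{jk}^{-5/2}\lesssim\frac1{w_k}.
\]
For the second term, $\mu_j/w_j\le4\mu_{j+1}/w_{j+1}$ by \eqref{eq:slow}. Hence
\[
\|\ell\,D_qP/w\|_1\lesssim\|P/w\|_1.
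\]
Now $\mu_kP_k-\mu_{k+1}P_{k+1}=h\mu_k\bigl(P_k+qt_k(D_qP)_k\bigr)$. Moreover $h\le2\delta$ and $tw\le t\sqrt{1-t}+t\eta\le r\ell$. So the sum in the statement is at most
\[
h\|P\|_1+\varepsilon\|\ell\,D_qP/w\|_1\lesssim\|\delta P\|_1.\qedhere
\]
\end{proof}

\subsection{The distance to the wells and the relaxation gap}\label{sub:gap}

For bounded sequences we write $v\sim x$ if $\sum_k\mu_k(v_k-x_k)P_k=0$ for all $P\in\mathcal P_r$. By \eqref{eq:int}, the moments in Lemma~\ref{lem:moments} are unchanged when the values along an orbit are replaced by an equivalent sequence.

\begin{lemma}[Rounding lemma]\label{lem:round}
There is $K_0=K_0(q,r)$ with the following property. Let $K\ge K_0$, let $\lambda>0$, and let $(x_k)_{k\ge0}$ be bounded. For $k\le K$, let $x_k\in[u_k^-,u_k^+]$ with $u_k^+-u_k^-\le\lambda$. For $k>K$, let numbers $v_k$ with $|v_k-x_k|\le\lambda$ be given. Then $v_0,\ldots,v_K$ can be chosen so that $v\sim x$ and
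\[
\dist(v_k,\{u_k^-,u_k^+\})\lesssim\lambda\delta_k,\qquad0\le k\le K.
\]
\end{lemma}

\begin{proof}
Since $\|\delta P\|_1$ is a norm on the finite-dimensional space $\mathcal P_r$, we can choose $K_0$ such that $\sum_{k>K_0}\mu_k|P_k|\le\frac12\|\delta P\|_1$ for all $P\in\mathcal P_r$. As $\delta\le1$, this also gives $\|\delta P\|_1\le2\sum_{k\le K}\mu_k\delta_k|P_k|$.

Start from $e_{-1}=0$. For $k\le K$, take $s_k=u_k^-$ if $e_{k-1}+x_k-u_k^-\le\lambda/2$, and $s_k=u_k^+$ otherwise. Put $e_k=e_{k-1}+x_k-s_k$. By induction $|e_k|\le\lambda/2$. With $e_k=e_K$ for $k>K$, summation by parts gives
\[
\sum_{k\le K}\mu_k(x_k-s_k)P_k=\sum_{k\ge0}e_k(\mu_kP_k-\mu_{k+1}P_{k+1}).
\]
By Lemma~\ref{lem:L1} and the choice of $K_0$, the functional
\[
\Lambda(P)=\sum_{k\le K}\mu_k(x_k-s_k)P_k+\sum_{k>K}\mu_k(x_k-v_k)P_k
\]
satisfies $|\Lambda(P)|\lesssim\lambda\sum_{k\le K}\mu_k\delta_k|P_k|$ on $\mathcal P_r$. The Hahn--Banach theorem provides numbers $g_k$ with $|g_k|\lesssim\lambda\delta_k$ and $\Lambda(P)=\sum_{k\le K}\mu_kg_kP_k$ on $\mathcal P_r$. Take $v_k=s_k+g_k$.
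\end{proof}

\begin{theorem}[Upper bound for the distance to the wells]\label{thm:upper}
There is an absolute constant $C$ such that, for all $q\in(0,1)$, $r\ge1$ and all mixable data, some admissible $y$ satisfies
\[
\bigl|\,|D^ry(\sigma^k(\xi))|-1\bigr|\le C\delta(q^k),\qquad k\ge0,\quad\xi\in\{a,b\}.
\]
For this $y$ and every nondecreasing $\Psi:[0,\infty)\to[0,\infty)$,
\[
\frac1{b-a}\int_a^b\Psi\bigl(\bigl||D^ry|-1\bigr|\bigr)\dq\le\int_0^1\Psi(2C\delta(t))\,dt.
\]
\end{theorem}

\begin{proof}
Let $\bar y$ be admissible with $|D^r\bar y|\le1$. On each orbit apply Lemma~\ref{lem:round} to the values of $D^r\bar y$, with $u_k^\pm=\pm1$, $\lambda=2$, and $v_k=1$ for $k>K$. Put $v=1$ at all other points of $[a,b]$. Then $v=1$ near $\omega_0$, and Lemma~\ref{lem:moments} gives an admissible $y$ with $D^ry=v$. The second claim follows from \eqref{eq:int} and \eqref{eq:slow}.
\end{proof}

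A single choice of data shows that the last estimate is sharp for all convex $\Psi$ with $\Psi(0)=0$. These data ask for half a switch from one well to the other at each point of a well-separated set. Two polynomial tests near each such point show that whole switches cannot imitate half of one.

\begin{theorem}[Lower bound for the distance to the wells]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $q\in(0,1)$ and $r\ge2$ there are mixable data such that
\[
\frac1{b-a}\int_a^b\Psi\bigl(\bigl||D^ry|-1\bigr|\bigr)\dq\ge\int_0^1\Psi(c\,\delta(t))\,dt
\]
for every admissible $y$ and every convex nondecreasing $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(0)=0$.
\end{theorem}

\begin{proof}
Label the points of $[a,b]$ by the affine coordinate that is $0$ at $\omega_0$ and $1$ at an end-point farthest from $\omega_0$. The union of the orbits becomes $T=\{q^k\}_{k\ge0}\cup\{-\gamma q^k\}_{k\ge0}$ with $0\le\gamma\le1$, where the second set is omitted if $\gamma=0$. By \eqref{eq:int}, the integral divided by $b-a$ gives the point $t\in T$ the weight $h|t|/(1+\gamma)$.

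\smallskip
\noindent(1) \emph{The data.}
Let $n=\lfloor(r+2)/4\rfloor$, so that $n\ge r/5$ and $4n-3<r$. Let $S$ be a maximal subset of $T\cap[1/2,1]$ whose angles $\arccos x$ are at least $16/n$ apart. It is finite and nonempty. Choose $\bar y\in\mathcal Y^r$ with $D^r\bar y=0$ on $S$ and $D^r\bar y=1$ elsewhere, and take its boundary data.

Let $y$ be admissible and $v=D^ry$. Put $\nu=0$ where $v\ge0$ and $\nu=1$ where $v<0$. Write $v=1-2\nu+g$, so that $|g|=||v|-1|$. By Lemma~\ref{lem:moments},
\begin{equation}\label{eq:test}
2\sum_{t\in T}\nu(t)|t|P(t)=\sum_{t\in S}tP(t)+\sum_{t\in T}g(t)|t|P(t),\qquad P\in\mathcal P_r.
\end{equation}

\smallskip
\noindent(2) \emph{The test functions.}
For $x=\cos\phi\in S$, let $R_x$ be given by Lemma~\ref{lem:fejer}. On $[-1,1]$ set
\[
Q_x(t)=\frac{|t|}{x}R_x(t)^2,\qquad H_x(t)=(1+n|\arccos t-\phi|)^{-4}.
\]
Then $Q_x(x)=1$, $0\le Q_x\le8$ and $Q_x(t)\le2\cdot35^2|t|H_x(t)$. The separation of $S$ gives
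\begin{equation}\label{eq:overlap}
\sum_{t\in S\setminus\{x\}}Q_x(t)\le4\cdot35^2\sum_{i\ge1}(16i)^{-4}<\frac1{10},
\qquad\sum_{x\in S}Q_x(t)\lesssim|t|.
\end{equation}
The intervals between $t$ and $qt$, $t\in T$, have disjoint interiors and lengths $h|t|\le h$. The total variation of $H_x$ is at most $2$. Using $\sin\theta\le\sin\phi+|\theta-\phi|$ to estimate the integral, we get
\[
\sum_{t\in T}h|t|H_x(t)\le\int_{-1}^1H_x\,dt+2h
\le\frac{\sin\phi}{n}+\frac1{n^2}+2h\lesssim\frac{w(x)}r.
\]
Hence, for an absolute constant $C_1$,
\begin{equation}\label{eq:mass}
\sum_{t\in T}Q_x(t)\le Z_x:=\frac{C_1}{\delta(x)}.
\end{equation}

\smallskip
\noindent(3) \emph{Each point of $S$ forces an error.}
Put $X=\sum_T\nu Q_x$ and $E=\sum_T|g|Q_x$. Taking $P=R_x^2/x$ in \eqref{eq:test} and using \eqref{eq:overlap}, we find
\[
2X\le\tfrac{11}{10}+E.
\]
Next take $P=tR_x^4/x^2$, which has degree at most $4n-3$. Here $|t|P=\sgn(t)Q_x^2$. Since $\nu$ takes only the values $0$ and $1$,
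\[
2X^2\ge2\sum_T\nu Q_x^2\ge2\sum_T\nu\sgn(t)Q_x^2\ge1-8E.
\]
If $E\le1/50$, the first inequality gives $2X^2<0.63$ and the second gives $2X^2\ge0.84$. Therefore $E>1/50$.

\smallskip
\noindent(4) \emph{Summing the errors.}
By \eqref{eq:mass}, the weights $Q_x(t)/Z_x$ have sum at most one. As $\Psi(0)=0$, Jensen's inequality gives
\[
\sum_T\Psi(|g|)Q_x\ge Z_x\Psi(E/Z_x)\ge Z_x\Psi(c_1\delta(x)),\qquad c_1=\frac1{50C_1}.
\]
Multiply by $h$, sum over $x\in S$, and use \eqref{eq:overlap}:
\begin{equation}\label{eq:sumS}
\sum_{t\in T}h|t|\Psi(|g(t)|)\gtrsim\sum_{x\in S}\frac{w(x)}r\,\Psi(c_1\delta(x)).
\end{equation}

It remains to compare the right side with an integral. Every $t\in[1/2,1]$ lies in some $(t_{k+1},t_k]$ with $t_k\ge1/2$. By maximality of $S$, there is $x=\cos\phi\in S$ with $|\arccos t_k-\phi|\le16/n\le80/r$. Assign $t$ to the largest such $x$. Then
\[
|t-x|\le h+\frac{80}r\Bigl(\sin\phi+\frac{80}r\Bigr)\lesssim\frac{w(x)}r.
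\]
Also, $w$ is decreasing, at least $1/r$, and $1$-Lipschitz as a function of $\arccos t$. Hence $w(x)\le w(t_k)+80/r\le81w(t)$. So the points assigned to $x$ form a set of measure $\lesssim w(x)/r$, on which $\delta(t)\le81\delta(x)$. The right side of \eqref{eq:sumS} is therefore
\[
\gtrsim\int_{1/2}^1\Psi(c_1\delta(t)/81)\,dt\ge\frac12\int_0^1\Psi(c_1\delta(t)/81)\,dt,
\]
because $\delta$ is increasing. Finally, $1+\gamma\le2$, and the outer constant can be moved inside $\Psi$, since $s\Psi(u)\ge\Psi(su)$ for $0\le s\le1$.
\end{proof}

\begin{theorem}[Sharp order of the relaxation gap]\label{thm:gap}
Let $q\in(0,1)$ and $a\le\omega_0\le b$.
\begin{enumerate}
\item If $r\ge1$ and $W$ satisfies (H1)--(H3), then for all boundary data
\[
\mathcal G\lesssim\kappa\lambda^2\,\Theta(q,r).
\]
\item If $r\ge2$ and $W$ satisfies (H1) and (H4), then for some boundary data
\[
\mathcal G\gtrsim\kappa_0(u_+-u_-)^2\,\Theta(q,r).
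\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $\bar y$ be admissible, let $\bar x$ be the sequence of values of $D^r\bar y$ along an orbit, and let $K\ge K_0$. Minimize $\sum_k\mu_kW^{**}(x_k)$ over the sequences $x\sim\bar x$ with $x_k=\bar x_k$ for $k>K$. By (H1), this is a finite-dimensional problem with a finite, convex, coercive objective and affine constraints. So it has a solution $x$, and the multiplier rule gives $P\in\mathcal P_r$ with $P_k\in\partial W^{**}(x_k)$ for $k\le K$.

For $k\le K$, put $u_k^\pm=x_k$ if $W(x_k)=W^{**}(x_k)$. Otherwise let $(u_k^-,u_k^+)$ be the component of $\{W>W^{**}\}$ containing $x_k$, on which $W^{**}$ is affine. In both cases the line $u\mapsto W^{**}(x_k)+P_k(u-x_k)$ lies below $W$ and touches it at $u_k^\pm$.

At such a contact point $s$, hypothesis (H3) gives a number $p$ with $W(u)\le W(s)+p(u-s)+\kappa(u-s)^2$ for all $u$. Comparison with the supporting line forces $p=P_k$. Thus
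\begin{equation}\label{eq:semi}
W(u)\le W^{**}(x_k)+P_k(u-x_k)+\kappa\dist(u,\{u_k^-,u_k^+\})^2,\qquad u\in\mathbb R.
\end{equation}

Take $v\sim x$ from Lemma~\ref{lem:round}, with $v_k=x_k$ for $k>K$. Put $u=v_k$ in \eqref{eq:semi}, multiply by $\mu_k$, and sum over $k\le K$. The linear terms cancel because $v\sim x$. By \eqref{eq:deltaTheta} and \eqref{eq:slow}, $\sum_k\mu_k\delta_k^2\le4\Theta$. So, with an absolute constant $C_2$,
\[
\sum_k\mu_kW(v_k)\le\sum_k\mu_kW^{**}(\bar x_k)+C_2\kappa\lambda^2\Theta
+q^{K+1}\sup_k(W-W^{**})(\bar x_k).
\]
Doing this on each orbit changes $D^r\bar y$ at finitely many points other than $\omega_0$, and preserves its moments. By Lemma~\ref{lem:moments}, the new function is $D^ry$ for an admissible $y$. Combine the orbits by \eqref{eq:int}, let $K\to\infty$, and take the infimum over $\bar y$.

(2) The integral of $\chi(D^ry)$ depends only on the boundary data, and $W^{**}=\chi$ on $[u_-,u_+]$. Write $y=y_0+\frac12(u_+-u_-)z$, where $y_0$ is a polynomial with $D^ry_0=\frac12(u_-+u_+)$. Give $z$ the data of Theorem~\ref{thm:lower}. Since these are mixable, $\inf\mathcal L_{W^{**}}$ equals the common value of $\int_a^b\chi(D^ry)\dq$. By (H4), every admissible $y$ satisfies
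\[
\mathcal L_W[y]-\inf\mathcal L_{W^{**}}\ge\frac{\kappa_0(u_+-u_-)^2}4\int_a^b(|D^rz|-1)^2\dq.
\]
Apply Theorem~\ref{thm:lower} with $\Psi(u)=u^2$, and then \eqref{eq:deltaTheta}.
\end{proof}

\begin{remark}\label{rem:first}
The restriction $r\ge2$ in the lower bounds is necessary. If $q\ge1/2$, the greedy algorithm writes each number in $[-1,1]$ as $\sum_k\pm\mu_k$. On each orbit, replace the signs beyond the $K$th by $+1$, and restore the sum by changing the first value by $O(q^K/h)$. For $r=1$ and mixable data, this shows that $\inf\mathcal L_W=0$ whenever $W\ge0$ is continuous and $W(\pm1)=0$.
\end{remark}

\begin{remark}\label{rem:SF}
The Shapley--Folkman argument replaces Lemma~\ref{lem:round} by the choice of an extreme point of the set of sequences $v\sim x$ with $v_k\in[u_k^-,u_k^+]$ for $k\le K$ and $v_k=x_k$ for $k>K$. At most $r$ coordinates then lie strictly inside their intervals, which gives $\mathcal G\le(1-q^r)\sup(W-W^{**})$.

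Starr's argument goes on to round these $r$ coordinates, and corrects the moments by orthogonal projection onto $\mathcal P_r$. For $\varepsilon\le1/2$, estimate \eqref{eq:N0} shows that each coordinate contributes $\lesssim\lambda^2\mu_k^2/\ell_k\le\lambda^2h^2r^2$ to the squared error. This is the source of the order $r^3(1-q)^2$ quoted in the Introduction.
\end{remark}

\subsection{Examples}\label{sub:ex}

\begin{example}[Power-law wells]\label{ex:power}
Let $W(v)=|v^2-1|^p$ with $p\ge1$, and let $r\ge2$. Denote by $\Gamma_p(q,r)$ the supremum of $\mathcal G$ over mixable data. For such data the convexified infimum is zero. With $g=||v|-1|$ we have $g^p\le W(v)\le g^p(2+g)^p$. Since $\delta\le1$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that $\Gamma_p$ is comparable to $\int_0^1\delta^p\,dt$, with constants depending only on $p$. For $\varepsilon=r(1-q)\le1$ this reads
\[
\Gamma_p(q,r)\asymp_p
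\begin{cases}
\varepsilon^p&\text{if }1\le p<2,\\
\varepsilon^2\log(1+\eta^{-2})&\text{if }p=2,\\
\varepsilon^p\eta^{2-p}&\text{if }p>2.
\end{cases}
\]
So the exponent $p=2$ used in \cite{BMT} is the critical one, and $\Gamma_2\asymp\Theta$ for all $q$ and all $r\ge2$. In particular, the worst mixable end conditions for the beam \eqref{eq:beam} cost an energy of order $(b-a)(1-q)^2$.
\end{example}

\begin{example}[Hypothesis (H3) cannot be dropped]
The quartic $W(v)=(v^2-1)^2$ satisfies (H1), (H2) and (H4). Let $r\ge2$, and let $\omega_0$ be an end-point, so that there is one orbit. We construct data with
\[
\mathcal G=1-q^{r-1},
\]
which almost equals the bound $1-q^r$ of Remark~\ref{rem:SF}.

Let $P(t)=\prod_{k=0}^{r-2}(t_k-t)$ and $N>0$. Put $x_k=0$ for $k\le r-2$. For $k\ge r-1$, let $x_k>1$ solve $W'(x_k)=NP_k$. These numbers increase to a finite limit, and $x_{r-1}\to\infty$ as $N\to\infty$. Choose $\bar y\in\mathcal Y^r$ such that $D^r\bar y$ has the values $x_k$ on the orbit and equals their limit elsewhere. Take the data of $\bar y$. Since $(W^{**})'(x_k)=NP_k$ for all $k$, convexity and Lemma~\ref{lem:moments} show that $\bar y$ minimizes $\mathcal L_{W^{**}}$.

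Let $y$ be admissible, and let $v\sim x$ be the values of $D^ry$ on the orbit. Put $E=(\sum_{k\ge r-1}\mu_k(v_k-x_k)^2)^{1/2}$. Testing with the Lagrange polynomials for the nodes $t_0,\ldots,t_{r-2}$ gives $|v_k|\le BE$ for $k\le r-2$, where $B$ depends only on $q$ and $r$. We have $W(v)\ge1-2v^2$ and
\[
W(v)-W(x)-W'(x)(v-x)=(v-x)^2\bigl((v+x)^2+2x^2-2\bigr).
\]
Together with $\sum_k\mu_kP_k(v_k-x_k)=0$, these give
\[
\frac{\mathcal L_W[y]-\mathcal L_{W^{**}}[\bar y]}{b-a}
\ge1-q^{r-1}+2(x_{r-1}^2-1-B^2)E^2.
\]
For large $N$ the last term is nonnegative. The left side equals $1-q^{r-1}$ when $y=\bar y$, which proves the claim.
\end{example}

\begin{example}[Coupling with a lower derivative]
The quadratic rate does not extend to all the Lagrangians of the form considered in \cite{BMT}. Take $a=\omega_0$, $b=\omega_0+1$, zero boundary data, and
\[
L=(|D^ry|-1)^2-D^{r-1}[y^\sigma]\,D^ry.
\]
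Classically the second term would be a total derivative. Here, with $z=D^{r-1}y$, we have $D^{r-1}[y^\sigma]=q^{r-1}z^\sigma$ and $D[z^2]=2z^\sigma Dz+h(t-\omega_0)(Dz)^2$. Hence
\[
\int_a^bL\dq=\int_a^b\bigl((|D^ry|-1)^2+\rho\,(D^ry)^2\bigr)\dq,\qquad
\rho(t)=\tfrac12q^{r-1}h(t-\omega_0).
\]
The last integrand is at least $\rho/(1+\rho)\ge2\rho/3$, so the infimum is at least $q^{r-1}(1-q)/6$. If $L$ is convexified in its last variable, the same identity shows that the infimum is zero. For fixed $r$ and $q\to1$, the gap is therefore at least of first order in $1-q$.
\end{example}

We have determined orders of magnitude, and not best constants. We do not know whether $\Gamma_2(q,r)/\Theta(q,r)$ has a limit as $r\to\infty$ and $r(1-q)\to0$, even when $\omega_0$ is an end-point.

\end{document}
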